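# How Narrow Can the Band in Double Quantile-RK Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The double quantile randomized Kaczmarz method samples rows whose residuals lie between two quantiles $q_0<q_1$. Its known guarantees need this band to contain more rows than are corrupted. We ask whether that is necessary. For matrices described only by their singular values, we show that it is, up to a factor of three. For $m\times n$ Gaussian matrices it is not. A band of $O((n+m/n)\log^3m)$ rows tolerates adversarial corruption of a constant fraction of all $m$ equations, and this fraction does not depend on the width of the band. The convergence rate approaches that of the uncorrupted method as the fraction tends to zero. The proof shows that a fixed corruption can dominate the band only near one subspace, and that the algorithm's own randomness drives the iterates away from it.

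**Key Words:** Kaczmarz method, quantile methods, sparse corruption, Gaussian matrices, regularity lemma

## 1 Introduction

Consider an over-determined system $Ax=b$ with $b=Ax^*+b_\varepsilon$, where $b_\varepsilon$ has at most $\beta m$ nonzero entries of arbitrary size. The randomized Kaczmarz method [11] projects onto a random equation at each step, so it keeps using the corrupted ones. The quantile method `qRK` [7, 10] recovers $x^*$ by ignoring the rows with the largest residuals. Battaglia and Ma [1] accelerate it by also ignoring the rows with the smallest residuals. Their method, `dqRK`, samples from the band of rows that remains.

Raising the lower quantile lengthens the steps, so one would like the band to be narrow. However, once it has fewer than $\beta m$ rows, every row in it may be corrupted, and the existing analyses give nothing. An adversary can fill the band at a point chosen in advance. The question we study is whether a single vector $b$ can keep it filled as the iterates move.

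### 1.1 Notation

The matrix $A\in\mathbb R^{m\times n}$, with $m>n\ge2$, has unit rows $a_i$. It is *normalized Gaussian* if $a_i=G_i/\|G_i\|$ for independent $G_i\sim N(0,I_n)$. We write $\mathbb E_{i\in S}$ for the average over $S\subseteq[m]$, and $\mathbb E_i,\mathbb P_i$ when $i$ is uniform in $[m]$. As in [10],
$$\sigma_{q,\min}(A)=\min_{|S|=qm}\ \min_{\|x\|=1}\|A_Sx\|.$$

Fix $\kappa\in(0,1/2)$. We always assume that $\kappa\le q_0<q_1\le1-\kappa$ and that $q_0m,q_1m$ are integers. The *width* is $w=q_1-q_0$. Let $Z$ be standard normal with density $\varphi$, let $z_q$ be the $q$-quantile of $|Z|$, and put
$$\lambda=\frac1w\int_{q_0}^{q_1}z_q^2\,dq.$$
The positive constants $c,C$ depend only on $\kappa$ and may change from line to line.

### 1.2 Background

**Algorithm 1** (`dqRK` [1]). Given $x_k$:

1. Rank the rows by increasing $|\langle a_i,x_k\rangle-b_i|$, breaking ties in any way.
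2. Let the *band* $B$ consist of the rows of ranks $q_0m+1,\dots,q_1m$.
3. Choose $j\in B$ uniformly and set $x_{k+1}=x_k+(b_j-\langle a_j,x_k\rangle)a_j$.

Theorem 2 of [1] gives linear convergence, from a starting point on one of the hyperplanes, when $\beta<q_0<q_1<1-\beta$, $w>\beta$, and
$$\frac{q_1}{w-\beta}\left(\frac{2\sqrt\beta}{\sqrt{1-q_1-\beta}}+\frac{\beta}{1-q_1-\beta}\right)<\frac{\sigma^2_{q_1-\beta,\min}(A)+\sigma^2_{q_0-\beta,\min}(A)/(q_0m)}{\sigma_{\max}^2(A)}.$$
The right side is at most $2$, so these hypotheses force $w>\beta+q_1\sqrt\beta$. The corruption level they allow is therefore $O(w^2)$.

The later work [2] refines the bounds and allows noise. It relies on the worst-case proportion of clean rows among the admissible ones, which is zero when $w\le\beta$. The recent analysis of general residual weights in [4] assumes that the weights are non-increasing, which excludes a band. The explicit corruption levels in [3] concern a single quantile and streaming data. We know of no guarantee for $w\le\beta$.

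## 2 Contributions

Our main result removes the dependence of the corruption level on the width.

**Theorem 1 (Main Result).** *There are $\beta_0,C>0$, depending only on $\kappa$, such that for each $\beta\in(0,\beta_0]$ there is $M=M(\kappa,\beta)$ with the following property. Let $A$ be normalized Gaussian. With probability at least $1-\exp(-n/M)$, for every band with*
$$w\ge M\left(\frac nm+\frac1n\right)\log^3m,\tag{1}$$
*every $x^*$ and $x_0$, and every $b_\varepsilon$ with $\|b_\varepsilon\|_0\le\beta m$, the iterates of* `dqRK` *satisfy*
$$\mathbb E\|x_k-x^*\|^2\le2\left(1-\frac{\lambda-C\beta^{1/4}}n\right)^k\|x_0-x^*\|^2\qquad(k\ge0).\tag{2}$$
*Moreover, $C\beta_0^{1/4}\le\lambda/2$.*

The corruption may depend on $A$, $x^*$, $x_0$ and both quantiles. When $m=n^2$, the band needs only $O(\sqrt m\log^3m)$ rows, while $\beta_0m$ rows may be corrupted.

The constant $\lambda$ cannot be improved. Even for $b_\varepsilon=0$, Corollary 1 below gives
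$$\mathbb E\|x_k-x^*\|^2\ge\left(1-\frac{\lambda+C\beta}n\right)^k\|x_0-x^*\|^2.$$

The next result shows that Theorem 1 does not follow from good conditioning.

**Theorem 2.** *Let $0<\beta\le\beta_0$ and $w\le\beta/3$, and let $m/n$ and $n/\log m$ be sufficiently large in terms of $\kappa,\beta$. There is a row-normalized $A$ with*
$$\sigma_{\max}^2(A)\le C\frac mn,\qquad\sigma_{q,\min}^2(A)\ge c\,\frac mn\quad\text{for }q\ge\kappa/2,$$
*and there are $x^*$, $x_0$ and $b_\varepsilon$ with $\|b_\varepsilon\|_0\le\beta m$, such that every run of* `dqRK` *has $\|x_k-x^*\|=\|x_0-x^*\|>0$ for all $k$.*

A band of one row gives the greedy rule that projects onto a row attaining the $q_1$-quantile. Battaglia and Ma warn informally against this rule. We confirm the warning for Gaussian matrices, provided ties may be resolved unfavorably.

**Theorem 3.** *Let $\beta,m,n$ be as in Theorem 2, let $w=1/m$, and let $A$ be normalized Gaussian. With probability at least $1-\exp(-n/M)$, for every $x_0\ne x^*$ there are a corruption of at most $\ell=\lfloor\beta m\rfloor$ entries and a way of breaking ties for which*
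$$\|x_\ell-x^*\|\ge(1+c/n)^\ell\|x_0-x^*\|.$$

The proof of Theorem 1 has two parts. We first construct a subspace $U$ such that the component of the error orthogonal to $U$ acts on the residuals like independent Gaussian noise. This noise spreads out the corrupted residuals, so few of them lie in any narrow band. The greedy construction of $U$ is in the spirit of weak regularity [6] and iterative subspace approximation [5].

We then modify the squared error by a term that rewards distance from $U$. This uses the ideas of perturbed Lyapunov functions [8] and of repulsion by noise in stochastic approximation [9].

## 3 Analysis of Narrow Bands on Gaussian Matrices

Section 3.1 collects facts about the matrix. Section 3.2 constructs $U$, Section 3.3 describes the band in terms of the distance from $U$, and Section 3.4 proves Theorem 1.

Put $L=\log m$, $\delta=\sqrt\beta$, $g_i=\sqrt n\,a_i$ and $\xi=\sqrt n\,b_\varepsilon$. Let $\chi_i$ be the indicator of $\xi_i\ne0$. In terms of the error $e=x-x^*$, the scaled residuals and the update are
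$$r_i(e)=\langle g_i,e\rangle-\xi_i,\qquad e'=e-\frac{r_j(e)}n\,g_j.$$
We take $\beta_0$ small in terms of $\kappa$, and then $M$ large in terms of $\kappa$ and $\beta$. Condition (1) implies $wm\ge MnL^3$ and $n\ge ML^3$.

### 3.1 Useful Results

**Lemma 1.** *Suppose $m\ge Mn$ and $n\ge ML$. With probability at least $1-\exp(-2n/M)$, the following hold for all rows $i$, unit vectors $\theta$, intervals $I$ and nonempty $S\subseteq[m]$:*

(a) $\big|\sqrt n/\|G_i\|-1\big|\le\beta/10$;

(b) $\big|\mathbb P_i(\langle g_i,\theta\rangle\in I)-\mathbb P(Z\in I)\big|\le\beta$;

(c) $\sum_{i\in S}\langle G_i,\theta\rangle^2\le C\big(n+|S|\log(3m/|S|)\big)$.

*Proof.* We use three standard estimates [12].

First, $\mathbb P(|\|G_i\|-\sqrt n|>y)\le2\exp(-cy^2)$. A union bound gives (a).

Second, half-spaces have VC dimension $n+1$. Hence, with probability at least $1-\exp(-n)$, the empirical measure of the $G_i$ is within $C\sqrt{n/m}$ of the Gaussian measure on every half-space. Dividing a threshold by $1\pm\beta/10$ changes the normal distribution function by at most $\beta/30$. Together with (a), this gives (b).

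Third, an $s\times n$ Gaussian matrix has norm greater than $\sqrt s+\sqrt n+y$ with probability at most $\exp(-y^2/2)$. Take $y^2=2n+4s\log(3m/s)$. A union bound over $s$ and the at most $(3m/s)^s$ sets of size $s$ gives (c). ∎

The next two corollaries hold on the event of Lemma 1. Put $c_0=z_{\kappa/2}$ and $R=z_{1-\kappa/2}$.

**Corollary 1.** *If $\|\xi\|_0\le\beta m$ and $e\ne0$, then the band $B$ at $e$ satisfies*
$$c_0\le\frac{|r_j(e)|}{\|e\|}\le R\quad(j\in B),\qquad\left|\mathbb E_{j\in B}\frac{r_j(e)^2}{\|e\|^2}-\lambda\right|\le C\beta.$$

*Proof.* By (b), the empirical distribution function of $|r_i(e)|/\|e\|$ is within $2\beta$ of that of $|Z|$. Its $k$-th smallest value therefore lies in $[z_{k/m-2\beta},z_{k/m+2\beta}]$ for $q_0m<k\le q_1m$. The claims follow because $z_q^2$ is increasing and Lipschitz on $[\kappa/2,1-\kappa/2]$, and $1/m\le\beta\le\kappa/4$. ∎

**Corollary 2.** *There are $C_1\ge1$ and a number $T$ with $1\le T\le C\sqrt L$ for which the following hold.*

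(a) *If $|S|\ge n$ and $\|\theta\|=1$, then $\mathbb E_{i\in S}\langle g_i,\theta\rangle^2\le C_1L$.*

(b) *If $\|u\|,\|\zeta\|\le1$ and $\Psi_i=1+|\langle G_i,u\rangle|+|\langle G_i,\zeta\rangle|$, then $\sum_{i:\Psi_i>T}\Psi_i\le Cn$.*

*Proof.* Part (a) follows from Lemma 1(a) and (c). For (b), let $S=\{i:\Psi_i>T\}$. Lemma 1(c) gives
$$|S|T^2\le\sum_{i\in S}\Psi_i^2\le C_2(n+|S|L)$$
with an absolute constant $C_2\ge1$. Take $T^2=2C_2L$. Then $|S|L\le n$, so $\sum_S\Psi_i\le\sum_S\Psi_i^2\le2C_2n$. ∎

### 3.2 A Regularity Lemma

Let $\omega=m^{-5}$, and fix an $\omega$-net $\mathcal N$ of the unit sphere with $|\mathcal N|\le(3/\omega)^n$. Define $\operatorname{rd}(y)$ by clipping $y$ to $[-m,m]$ and then rounding down to a multiple of $\omega$. A *grid interval* is a closed subinterval of $[0,m]$ with endpoints in $\omega\mathbb Z$. Set
$$D=\left\lfloor\frac n{2C_1L}\right\rfloor,\qquad\tau=C_3L\left(\frac1D+\frac nm\right),$$
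where $C_3$ is a large absolute constant.

Let $\xi\in\mathbb R^m$ and $\alpha\in([1/2,2]\cap\omega\mathbb Z)^m$. The numbers $\alpha_i$ will account for the row normalization. Given a subspace $U$ and $v\in\mathcal N\setminus U$, write
$$v=u+t\zeta,\qquad u\in U,\quad\zeta\perp U,\quad\|\zeta\|=1,\quad t>0,$$
and put $X_i=\langle G_i,u\rangle$ and $Y_i=\langle G_i,\zeta\rangle$. For a scale $s>0$ and a grid interval $I$, define
$$J_i=\big\{y\in\mathbb R:|\alpha_i(X_i+ty)-\operatorname{rd}(\xi_i/s)|\in I\big\},\qquad\psi_i(y)=\min\left\{1,\frac{1+|X_i|+|y|}T\right\}.$$
A *test for $U$* is a choice of $v,s,I$ and of one of the three families
$$F_i=\mathbf 1_{J_i},\qquad F_i=\psi_i\mathbf 1_{J_i},\qquad F_i=\chi_i\psi_i\mathbf 1_{J_i}.$$
The following lemma allows us to replace $Y_i$ by an independent normal variable in every test.

**Lemma 2.** *With probability at least $1-\exp(-n)$, for every $\alpha$ and $\xi$ there is a subspace $U$ with $\dim U\le D$ such that every test for $U$ satisfies*
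$$\tfrac12\,\mathbb E_i\mathbb E_ZF_i(Z)-\tau\ \le\ \mathbb E_iF_i(Y_i)\ \le\ 2\,\mathbb E_i\mathbb E_ZF_i(Z)+\tau.\tag{3}$$

*Proof.* Start with $U=\{0\}$. While some test violates (3), add its vector $v$ to $U$. We show that, with the stated probability, this process cannot make $D$ additions for any $\alpha,\xi$.

The *record* of $D$ additions consists of:

- the vectors $\alpha$ and $\chi$;
- for each $l\le D$, the vector $v_l$, the interval $I_l$, the family used, and the side of (3) that failed;
- the array $(\operatorname{rd}(\xi_i/s_l))_{i\le m,\,l\le D}$.

The array is determined by the signs of the linear forms $\xi_i-k\omega s_l$, where $k$ is an integer with $|k|\le m/\omega$. There are at most $3m^8$ such forms, in $m+D$ variables. Since $H$ linear forms in $d$ variables have at most $(2H+1)^d$ sign patterns, there are at most $\exp(CmL)$ arrays. Including the other data, all records belong to a deterministic set of size at most $\exp(C(m+nD)L)$.

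Fix a record. It determines the orthonormal vectors $\zeta_1,\dots,\zeta_D$, so the variables $Y_{l,i}=\langle G_i,\zeta_l\rangle$ are independent standard normals. The function $F_{l,i}$ of the $l$-th test takes values in $[0,1]$. It depends on the matrix only through $Y_{1,i},\dots,Y_{l-1,i}$.

Write $\bar F_{l,i}=\mathbb E_ZF_{l,i}(Z)$. According to the recorded side of (3), set
$$\Delta_{l,i}=F_{l,i}(Y_{l,i})-2\bar F_{l,i}\qquad\text{or}\qquad\Delta_{l,i}=\tfrac12\bar F_{l,i}-F_{l,i}(Y_{l,i}).$$
On $[0,1]$ we have $\exp(y)\le1+2y$ and $\exp(-y)\le1-y/2$. In either case, therefore,
$$\mathbb E\big[\exp(\Delta_{l,i})\mid Y_{1,i},\dots,Y_{l-1,i}\big]\le1.$$
Iterating over $l$ and using the independence of the rows gives $\mathbb E\exp(\sum_{l,i}\Delta_{l,i})\le1$.

If the process produces this record, then $\sum_{l,i}\Delta_{l,i}>mD\tau$. By Markov's inequality, this has probability at most
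$$\exp(-mD\tau)=\exp(-C_3(m+nD)L).$$
A union bound over the records completes the proof. ∎

The scale $s$ is unrestricted, so one subspace serves at every distance from $x^*$.

### 3.3 The Rows in the Band

Assume (1) and the events of Lemmas 1 and 2. Fix $\xi$ with $\|\xi\|_0\le\beta m$, set $\alpha_i=\operatorname{rd}(\sqrt n/\|G_i\|)$, and take $U$ from Lemma 2. Let $P$ be the orthogonal projection onto $U^\perp$. We measure distance from $U$ by the norm
$$N(e)=\big(\|Pe\|^2+\rho^2\|e\|^2\big)^{1/2},\qquad\rho=\delta/\sqrt L.$$
The first bound below limits the pull of the band toward $U$. The second limits the harm done by corrupted rows.

**Lemma 3.** *Let $e\ne0$, $\hat e=e/\|e\|$ and $N=N(\hat e)$, and let $B$ be the band at $e$. Then*
$$\mathbb E_{j\in B}|\langle g_j,P\hat e\rangle|\le C(\delta+\sqrt N),\tag{4}$$
$$\mathbb E_{j\in B}\,\chi_j\big(1+|\langle g_j,\hat e\rangle|\big)\le C\sqrt\delta/N.\tag{5}$$

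*Proof.* Suppose first that $\|P\hat e\|\le\rho$. Corollary 2(a) bounds the left side of (4) by $C\rho\sqrt L=C\delta$. It bounds the left side of (5) by $C\sqrt L=C\delta/\rho$. Since $N\le\sqrt2\rho$, both claims follow.

Now suppose $\|P\hat e\|>\rho$. Choose $v\in\mathcal N$ within $\omega$ of $\hat e$, and use the notation of Section 3.2 with $s=\|e\|$. Then $N/2\le t\le2N$ and $1/m\le t\le1$.

*Step 1: replacing the band by a grid interval.* Put $H_i=\alpha_iX_i-\operatorname{rd}(\xi_i/s)$. If $|\xi_i/s|\le m$, then
$$|H_i+\alpha_itY_i-r_i(e)/s|\le4\sqrt n\,\omega.$$
Otherwise, both $H_i+\alpha_itY_i$ and $r_i(e)/s$ exceed $R+1$ in absolute value.

Let $Q_-$ and $Q_+$ be the smallest and largest values of $|r_j(e)|/s$ on $B$. They lie in $[c_0,R]$. Enlarge $[Q_-,Q_+]$ by $5\sqrt n\,\omega$ at each end and round outward to a grid interval $I$. Shrink it by the same amount and round inward to get $I'$, which may be empty. Then $I\subseteq[0,R+1]$, the length of $I\setminus I'$ is at most $m^{-4}$, and
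$$\{i:Y_i\in J_i'\}\subseteq B\subseteq\{i:Y_i\in J_i\},$$
where $J_i'$ and $J_i$ correspond to $I'$ and $I$.

The lower bound in (3) gives $\mathbb E_i\mathbb P(Z\in J_i')\le2(w+\tau)\le4w$. Also, $J_i\setminus J_i'$ has length at most $4m^{-4}/t\le w$. Writing $p_i=\mathbb P(Z\in J_i)$, we obtain
$$\mathbb E_ip_i\le5w.\tag{6}$$

*Step 2: the interval is short.* Let $f$ be the density of $H_i+\alpha_itZ$ for uniform $i$. For every $\eta>0$,
$$f(y)\ge\frac{\varphi(2\eta/t)}{2t}\,\mathbb P_i(|H_i-y|\le\eta).$$
For clean rows, $|H_i-\langle g_i,u\rangle|\le2\sqrt n\,\omega$. Let $y\in[0,R+1]$.

If $t\le1/2$, then $\sqrt3/2\le\|u\|\le1$. Take $\eta=\max\{t,\delta\}$. Since $\beta\le\delta\eta$ and $\delta$ is small, Lemma 1(b) gives
$$\mathbb P_i(|H_i-y|\le\eta)\ge c\eta-2\beta\ge c\eta/2.$$
If $t>1/2$, then Lemma 1(b) shows that $|H_i|\le2$ for at least half of the rows, and we take $\eta=R+3$.

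In both cases $f(y)\ge c\exp(-2\delta^2/t^2)$. Integrating over $I$ and using (6) gives $|I|\le Cw\exp(2\delta^2/t^2)$. Consequently the length of $J_i$ satisfies
$$|J_i|\le4|I|/t\le\Lambda w,\qquad\text{where }\Lambda=\frac Ct\exp\left(\frac{2\delta^2}{t^2}\right)\ge3.\tag{7}$$

*Step 3: moments with independent noise.* Define
$$\mu_i=\mathbb E_Z\big[(1+|X_i|+|Z|)\mathbf 1_{J_i}(Z)\big].$$
We claim that
$$\mathbb E_i\mu_i\le Cw\sqrt{\log\Lambda},\qquad\mathbb E_i\chi_i\mu_i\le Cw\Lambda\delta.\tag{8}$$
By (7), $\mu_i\le\Lambda w(2+|X_i|)$. The second bound then follows from Cauchy–Schwarz, since $\mathbb E_i\chi_i\le\delta^2$ and $\mathbb E_iX_i^2\le C$.

For the first bound, let $y_0=\sqrt{2\log\Lambda}\ge1$. As $y\varphi(y)$ decreases on $[1,\infty)$,
$$\mathbb E_Z\big[|Z|\mathbf 1_{J_i}(Z)\big]\le y_0p_i+\Lambda w\,y_0\varphi(y_0)\le y_0(p_i+w).$$
In view of (6), it remains to bound $\sum_ip_i|X_i|$.

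We have $p_i\le\bar p:=\min\{1,\Lambda w\}$. Put $h=\min\{m,\lceil5wm/\bar p\rceil\}$. By (6), $\sum_ip_i|X_i|$ is at most $\bar p$ times the sum of the $h$ largest $|X_i|$. Moreover, $h\ge wm\ge n$, $h\ge m/\Lambda$ and $\bar ph\le6wm$. Cauchy–Schwarz and Lemma 1(c) now give
$$\sum_ip_i|X_i|\le C\bar p\,h\sqrt{\log(3m/h)}\le Cwm\sqrt{\log\Lambda}.$$
This proves (8).

*Step 4: returning to the actual rows.* Let $\Psi_i=1+|X_i|+|Y_i|$. Split the rows according to whether $\Psi_i\le T$. The upper bound in (3) and Corollary 2(b) yield
$$w\,\mathbb E_{j\in B}\Psi_j\le2\,\mathbb E_i\mu_i+T\tau+Cn/m.$$
The same holds with $\chi$ inserted in both averages. By (1), $T\tau+Cn/m\le\delta w$. Thus (7) and (8) imply
$$\mathbb E_{j\in B}\Psi_j\le C\left(\frac\delta t+\frac1{\sqrt t}\right),\qquad\mathbb E_{j\in B}\chi_j\Psi_j\le C\Lambda\delta.\tag{9}$$

Since $|\langle g_j,P\hat e\rangle|\le2t\Psi_j+\sqrt n\,\omega$, the first bound in (9) gives (4).

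For (5), note that $1+|\langle g_j,\hat e\rangle|\le3\Psi_j$. If $t\ge\delta$, then $\Lambda\le C/t$, and we use the second bound in (9). If $t<\delta$, the first bound is at most $C\sqrt\delta/t$. ∎

### 3.4 The Main Result

The bound (5) grows like $1/N$ near $U$. We now show that the iterates are repelled from $U$ at a rate of the same order, so a small reward for this repulsion pays for the harm.

*Proof of Theorem 1.* Continue in the setting of Section 3.3, and define
$$V(e)=\|e\|^2-K\|e\|N(e),\qquad K=C_4\sqrt\delta,$$
where $C_4$ depends only on $\kappa$ and is chosen below. For small $\beta_0$,
$$\tfrac12\|e\|^2\le V(e)\le\|e\|^2.\tag{10}$$

If $e=0$, every residual in the band vanishes and the iterate does not move. Otherwise, divide $e$ and $\xi$ by $\|e\|$, keeping $U$ fixed. This preserves the band and the conclusions of Corollary 1 and Lemma 3, so we may assume $\|e\|=1$.

Write $N=N(e)$ and $r_j=r_j(e)$, and let $\mathbb E$ denote the average over $j\in B$. The relative changes of the two squared norms are
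$$y_1:=\|e'\|^2-1=\frac{r_j^2-2r_j\langle g_j,e\rangle}n,$$
$$y_2:=\frac{N(e')^2}{N^2}-1=\frac{r_j^2\big(\|Pg_j\|^2/n+\rho^2\big)-2r_j\langle g_j,Pe+\rho^2e\rangle}{nN^2}.$$

For a clean row, $ny_1=-r_j^2$. For any row in the band,
$$|ny_1+r_j^2|\le C\chi_j(1+|\langle g_j,e\rangle|).$$
Corollary 1 and (5) therefore give
$$|n\,\mathbb Ey_1+\lambda|\le C\beta+C_5\sqrt\delta/N.\tag{11}$$
In particular, $nN\,\mathbb Ey_1\ge-C$.

Next, apply Corollary 2(a) to an orthonormal basis of $U$. This gives $\mathbb E\|g_j-Pg_j\|^2\le DC_1L\le n/2$, so $\mathbb E\|Pg_j\|^2\ge n/2$. The same corollary gives $\rho^2\,\mathbb E|\langle g_j,e\rangle|\le C\delta$. Using (4) and $c_0\le|r_j|\le R$, we find
$$nN^2\,\mathbb Ey_2\ge c_0^2/2-C(\delta+\sqrt N).\tag{12}$$

To control the second-order terms, note that $\|Pe+\rho^2e\|\le2N$ and $nN^2\ge\beta n/L$. For large $M$, these bounds and $\|g_j\|=\sqrt n$ give $|y_1|,|y_2|\le1/2$. With Corollary 2(a), they also give
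$$nN^2\,\mathbb E(y_1^2+y_2^2)\le C\left(\frac Ln+\frac1{nN^2}\right)\le\delta.\tag{13}$$

By Taylor's theorem,
$$\frac{\|e'\|N(e')}N=\sqrt{(1+y_1)(1+y_2)}\ge1+\frac{y_1+y_2}2-C(y_1^2+y_2^2).$$
Combining this with (11)–(13),
$$n\,\mathbb E\big[\|e'\|N(e')-N\big]\ge\frac{c_0^2/4-C\delta-C\sqrt N}N-C\ge\frac{c_0^2}{16N}-C'.\tag{14}$$
The last step uses $C\delta\le c_0^2/8$ and $C\sqrt N\le c_0^2/16+4C^2N/c_0^2$. The constant $C'$ depends only on $\kappa$.

Choose $C_4=16C_5/c_0^2$. The terms in $1/N$ from (11) and (14) then cancel, leaving
$$n\,\mathbb E[V(e')-V(e)]\le-\lambda+C\beta+C'K\le-\lambda+C\beta^{1/4}.$$
Since $\lambda\ge z_\kappa^2$, we may assume $C\beta_0^{1/4}\le\lambda/2$. Undoing the scaling and using $V(e)\le\|e\|^2$, we conclude that for every $e$,
$$\mathbb E\,V(e')\le\left(1-\frac{\lambda-C\beta^{1/4}}n\right)V(e).$$
Iterating this inequality and applying (10) proves (2). ∎

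## 4 Analysis of the Obstructions

### 4.1 A Well-Conditioned Trap

We construct a cube on whose vertices the band is always entirely corrupted.

*Proof of Theorem 2.* Set
$$d=\lceil\beta n\rceil,\qquad p=\lfloor\beta m/(2d)\rfloor,\qquad\beta'=2dp/m\in[0.9\beta,\beta].$$
Take $x^*=0$. For each of the first $d$ coordinate vectors, let $2p$ rows equal that vector. Give $p$ of them the right-hand side $1/\sqrt n$ and the other $p$ the right-hand side $-1/\sqrt n$. The remaining rows are clean and normalized Gaussian. With positive probability, they satisfy Lemma 1 with $\beta/20$ in place of $\beta$, and we work on this event.

Since $2p\le m/n$, Lemma 1 gives $\sigma_{\max}^2(A)\le Cm/n$. Any set of at least $\kappa m/2$ rows contains at least $\kappa m/4$ Gaussian rows. For each unit $\theta$, Lemma 1(b) shows that at most $\kappa m/8$ Gaussian rows have $|\langle g_i,\theta\rangle|\le z_{\kappa/16}$. This proves the bound on $\sigma_{q,\min}(A)$.

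Define $\bar q$ and $s>0$ by
$$\beta'/2+(1-\beta')\bar q=q_0-\beta/20,\qquad d/n+s^2=4/z_{\bar q}^2.$$
For small $\beta_0$ we have $\bar q\in[\kappa/2,1-\kappa/2]$, and such an $s$ exists. Let $\mathcal K$ consist of the vectors whose first $d$ coordinates are $\pm1/\sqrt n$, whose last coordinate is $s$, and whose other coordinates vanish. All of them have norm $2/z_{\bar q}$.

At any $x\in\mathcal K$, exactly $dp$ corrupted rows have $|r_i(x)|=0$, and the other $dp$ have $|r_i(x)|=2$. The fraction of Gaussian rows with $|r_i(x)|<2$ is within $\beta/20$ of $\bar q$. Hence the total number of rows with $|r_i(x)|<2$ lies between $(q_0-\beta/10)m$ and $q_0m$.

Since $\mathcal K$ is finite and deterministic, almost surely no Gaussian row has $|r_i(x)|=2$ at any $x\in\mathcal K$. As $dp\ge0.45\beta m$, corrupted rows with residual $2$ occupy every rank in $(q_0m,(q_0+0.35\beta)m]$. They therefore fill the band.

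Projecting onto such a row changes the sign of one of the first $d$ coordinates. Thus a run that starts in $\mathcal K$ stays in $\mathcal K$. ∎

### 4.2 A Band of One Row

With one row in the band, the adversary can plan the entire trajectory. Rows intended for later steps affect the earlier quantiles, so we choose all the step lengths at once.

*Proof of Theorem 3.* Work on the event of Lemma 1. Let $e_0=x_0-x^*$ and $\theta=e_0/\|e_0\|$. By Lemma 1(b), there are distinct rows $j_0,\dots,j_{\ell-1}$ with $\langle g_{j_k},\theta\rangle\ge1$. For $t\in[c_0,R]^\ell$, define
$$e_{k+1}=e_k+\frac{t_k\|e_k\|}n\,g_{j_k},\qquad\xi_{j_k}=\langle g_{j_k},e_k\rangle+t_k\|e_k\|,$$
and let all other entries of $\xi$ be zero. Then $r_{j_k}(e_k)=-t_k\|e_k\|$, so $e_{k+1}$ is the Kaczmarz update for row $j_k$. Furthermore,
$$\langle e_{k+1},\theta\rangle\ge(1+c_0/n)\langle e_k,\theta\rangle>0.\tag{15}$$

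Let $\Phi_k(t)$ be the $(q_1m)$-th smallest of the numbers $|r_i(e_k)|/\|e_k\|$. The map $\Phi$ is continuous, and by Corollary 1 it sends $[c_0,R]^\ell$ into itself. Brouwer's theorem provides a fixed point.

At this fixed point, row $j_k$ attains the $q_1$-quantile at $e_k$ for each $k$. Break any tie so that $j_k$ has rank $q_1m$. The sequence $e_k$ is then a run of the algorithm, and (15) gives the claimed growth. ∎

## 5 Final Remarks

The function $V$ does not depend on $q_0$ or $q_1$. The band may therefore be changed adaptively at each step, as long as (1) holds.

The rate constant has the closed form
$$\lambda=1-\frac2w\big(z_{q_1}\varphi(z_{q_1})-z_{q_0}\varphi(z_{q_0})\big).$$
For the band $(0.6,0.8)$ used in the experiments of [1], $\lambda\approx1.11$. It rises to about $1.48$ for $(0.75,0.8)$ and tends to $z_{0.8}^2\approx1.64$ as the band narrows. Theorem 1 shows that this gain survives a small constant fraction of adversarial corruptions.

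We have not estimated $\beta_0$ or $M$, so the theorem does not certify particular parameters at practical sizes. Theorem 3 leaves open whether the same failure occurs under a prescribed rule for breaking ties. The main remaining case is a band with at least two rows but fewer than (1) requires. We do not know whether two rows already give enough randomness on a Gaussian system.
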